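# Reinforcement learning under convex constraints is inherently sequential

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tabular episodic reinforcement learning (RL) with a concave objective and convex constraints when the data arrive in $B$ batches. Without constraints, a number of batches roughly equal to the horizon already gives the optimal sample complexity, which is linear in the number of states $S$. We show that one convex constraint changes this. For small $\epsilon$, and up to logarithms and powers of the horizon, the number of episodes needed for accuracy $\epsilon$ with $A$ actions lies between
$$\frac{SA}{\epsilon^2}\Big(1+\frac{S}{B^4}\Big)\qquad\text{and}\qquad\frac{SA}{\epsilon^2}\Big(1+\frac{S}{B^3}\Big).$$
The extra factor of $S$ in earlier guarantees is therefore unavoidable with few batches. Polynomially many batches are necessary and sufficient to remove it. The lower bound also holds for regret, and for learners with a simulator.

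## 1 Introduction

Many RL tasks ask the agent to maximize a concave function of its average behavior while keeping that behavior in a convex set. Examples include limits on risk and wear, coverage of the state space, and imitation of an expert. In such applications a new policy often has to be reviewed before it is deployed, so experience is collected in a few large batches.

Brantley et al. (2020) gave the first episodic regret guarantees for this *concave-convex setting*. Their sample complexity grows as $S^2A/\epsilon^2$, against $SA/\epsilon^2$ for unconstrained RL. They trace the extra factor to the loss of Bellman optimality, which blocks the argument of Azar et al. (2017). This explains why one proof fails, but leaves open whether the problem itself is harder.

We show that it is harder, and that the extra factor is governed by adaptivity. Unconstrained RL with horizon $H$ and $K$ episodes attains its optimal rate with $O(H+\log\log K)$ batches (Zhang et al., 2022). For the concave-convex setting we prove two results.

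- **Few batches force the extra factor** (Section 3). Finding a nearly feasible policy for one known convex constraint takes $\Omega(S^2A/(B^4\epsilon^2))$ episodes, already when $H\approx\log S$. Taking $B=1$ shows that sampling every state-action pair equally often from a simulator requires $\Omega(S^2A/\epsilon^2)$ samples, however the data are processed.
- **About $S^{1/3}$ batches remove it** (Section 4). We give an algorithm whose leading term is $\tilde O\big(H^5SA\,\epsilon^{-2}(1+SH/B^3)\big)$. It allows any number of constraints and needs neither smoothness nor strict feasibility.

Thus the number of batches needed to match the unconstrained dependence on $S$ is between $S^{1/4}$ and $S^{1/3}$, up to logarithms and powers of $H$. We do not determine the exact exponent.

The lower bound hides a chain of pointers in the transition probabilities. Reading a pointer takes many samples, and the constraint forces the learner to read the whole chain. The algorithm tries to certify that the problem is infeasible, using the certificate of least norm. It collects new data where a held-out sample shows that the certificate overfits.

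**Related work.** The concave-convex setting originates in bandits (Agrawal and Devanur, 2014). In RL, estimating occupancy measures in $\ell_1$ leads to the scaling $S^2A/\epsilon^2$ (Rosenberg and Mansour, 2019). For $d$ resources and Euclidean normalization, Yu et al. (2021) and Miryoosefi and Jin (2022) obtain $\min\{d,S\}\,SA/\epsilon^2$, with better dependence on $H$ than ours. A single linear constraint costs no extra factor of $S$ (Vaswani et al., 2022; Liu et al., 2026). Lin et al. (2026) treat concave utilities with linear function approximation.

The lower bounds superlinear in $S$ that we know of require solving many tasks from one data set (Jin et al., 2020; Wu et al., 2021; see also Chen and Zhang, 2026). Ours concerns one task, announced in advance. Batched unconstrained RL is studied by Zhang et al. (2022) and Qiao et al. (2022). Haghtalab et al. (2025) study a related tradeoff between rounds and samples in multi-distribution learning.

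Several of our tools are borrowed. The lower bound combines coset coding (Ozarow and Wyner, 1984) with pointer chasing (Nisan and Wigderson, 1993), in the spirit of lower bounds for parallel optimization (Nemirovski, 1994). The algorithm's coarse model and logarithmic design follow Zhang et al. (2022) and Qiao et al. (2022). Its certificate is a soft-margin version (Cortes and Vapnik, 1995) of a level method (Lemaréchal et al., 1995). It reuses held-out data through a description-length argument (Blum and Hardt, 2015; Dwork et al., 2015). The balance that produces the cube resembles width reduction (Christiano et al., 2011).

## 2 Model and preliminaries

There are $S$ states, $A$ actions, a horizon $H$ and an initial state $s_0$. Let $X$ be the set of triples $x=(h,s,a)$, and let $N=|X|=SAH$. The transition probabilities $p(\cdot|x)$ are unknown. They may depend on $h$ in the upper bound, and do not in the lower bound. The *occupancy measure* $\rho^\pi(x)$ is the probability that policy $\pi$ visits $x$. Every policy, including a mixture, has the same occupancy measure as some Markov policy.

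**Objectives.** The learner knows a concave $f$ and a convex $g$ on $\mathbb R^X$, both $1$-Lipschitz in $\ell_1$. Several constraints are combined by taking their maximum. The benchmark, assumed feasible, is
$$f^\star=\max_\pi f(\rho^\pi)\quad\text{s.t.}\quad g(\rho^\pi)\le0 .$$
A policy is an *$\epsilon$-solution* if $f(\rho^\pi)\ge f^\star-\epsilon$ and $g(\rho^\pi)\le\epsilon$.

Brantley et al. (2020) use $L$-Lipschitz functions of the expected total reward and of the expected total consumption of $d$ resources. If the rewards and the consumption vectors $\mathbf c(s,a)\in[0,1]^d$ are known, these are functions of $\rho^\pi$ with Lipschitz constants $L$ and $L\max\|\mathbf c(s,a)\|_1\le Ld$. Remark 4.5 covers unknown rewards and consumptions.

**Batched protocol.** Before each of at most $B$ batches, the learner chooses a number of episodes and a policy for each. These choices may be random and may depend on earlier batches. The trajectories are revealed when the batch ends. After at most $K$ episodes in total, the learner outputs a policy.

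**Notation.** The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides powers of logarithms of the problem parameters. For a function $V$ of $(h,s)$ and $x=(h,s,a)$, we write $V(x)=V(h,s)$ and $p_xV=\sum_{s'}p(s'|x)V(h+1,s')$, with $V(H+1,\cdot)=0$.

## 3 Lower bound for few batches

**Setting and objective.** Rewards are zero, and there are $d$ resources with known consumptions. Put $m=\min\{d,S\}$. For a sufficiently small $c$, assume
$$A\ge2,\qquad H\ge\log_2S,\qquad B^3\le \frac{c\,m}{\ln(SA)},\qquad \epsilon\le \frac cB. \tag{1}$$
Let $S'$ be the power of two in $(S/8,S/4]$, and set
$$\alpha=\tfrac1{40},\quad D=2B+2,\quad Q=80D,\quad \ell=\Big\lfloor \frac{m}{4DQ}\Big\rfloor,\quad n=\Big\lfloor \frac{S'A}{D}\Big\rfloor,\quad \Delta=6000D\epsilon .$$
Taking $c$ small makes $n$, $1/\Delta$ and $\ell/(Q\ln(SA))$ larger than any given constant. We fix two combinatorial objects, both known to the learner.

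**Lemma 3.1.** *There are sets $\mathcal W_1,\dots,\mathcal W_n\subset\{\pm1\}^\ell$, and sets $J_1,\dots,J_n\subset[Q\ell]$ of size $\ell$, such that:*

1. *words from different sets $\mathcal W_i$ differ in at least $\alpha\ell$ coordinates;*
2. *a uniform word of $\mathcal W_i$ is uniform on any set of at most $\alpha\ell$ coordinates;*
3. *$|J_i\cap J_{i'}|\le\kappa\ell$ for $i\ne i'$, where $\kappa=\alpha/D$.*

**Our construction.** The initial state is the root of a deterministic binary tree with $S'$ leaves. We label $Dn$ of the leaf-action pairs as *arms* $(j,i)$, with *level* $j\in[D]$ and index $i\in[n]$. The remaining leaf-action pairs are copies of arm $(1,1)$.

An arm of level $j$ leads to an *outcome state* $(j,t,\pm)$, where $t\in[Q\ell]$. Each outcome state consumes one unit of its own resource and leads to an absorbing sink. Nothing else is consumed. This uses at most $S$ states, $m/2$ resources and $\log_2S$ steps. The expected consumption of a policy is its distribution over outcome states.

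For a word $u\in\{\pm1\}^\ell$, index its coordinates by $J_i$ in increasing order and define the distribution
$$q_{j,i,u}(j,t,\pm)=\frac{1\pm\Delta u_t}{2\ell},\qquad t\in J_i .$$
Draw independent uniform permutations $\sigma_1,\dots,\sigma_D$ of $[n]$. Then draw each $u_{j,i}$ independently and uniformly from $\mathcal W_{\sigma_j(i)}$. Arm $(j,i)$ has transition law $q_{j,i,u_{j,i}}$, which encodes the *pointer* $\sigma_j(i)$. The *true arms* are $(j,i_j^\star)$, where $i_1^\star=1$ and $i^\star_{j+1}=\sigma_j(i_j^\star)$.

The constraint function is the $\ell_1$ distance from the expected consumption to
$$\mathcal C=\operatorname{conv}\Big\{\frac1D\sum_{j=1}^Dq_{j,i_j,u_j}\;:\;i_1=1,\ \ i_2,\dots,i_{D+1}\in[n],\ \ u_j\in\mathcal W_{i_{j+1}}\Big\}.$$
This function is convex and $1$-Lipschitz, and does not depend on the random draws. Every instance is feasible, because the uniform mixture of the true arms has its consumption in $\mathcal C$.

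**Reduction to pointer chasing.** Since $\mathcal C$ is a convex hull, a learner might try to satisfy the constraint by mixing wrong arms. Weight placed on wrong arms at one level does permit more such weight at the next. The small overlaps of the sets $J_i$ limit this growth to a factor $1+2/D$ per level.

**Lemma 3.2.** *In every $\epsilon$-solution, the true arm is the unique most likely arm of its level, at all $D$ levels.*

A lightly sampled arm reveals nothing about its pointer. To state this, let a *query* to arm $(j,i)$ return $\sigma_j(i)$. The queries of one *round* are chosen together.

**Lemma 3.3.** *There is $n_0=\Omega(\ell/\Delta^2)$ with the following property. For every $B$-batch learner with $K$ episodes, some algorithm makes at most $K/n_0$ queries in $B$ rounds and, under a coupling with the same permutations, has the same output with probability at least $7/8$.*

**Lemma 3.4.** *An algorithm that makes at most $k$ queries in $B+1$ rounds queries all $D$ true arms with probability at most $8k/(nD)$.*

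**Final guarantee.** The proofs are in Appendix A.

**Theorem 3.5.** *Under (1), every $B$-batch learner with*
$$K\le c\,\frac{SA\,\min\{d,S\}}{B^4\epsilon^2}$$
*outputs an $\epsilon$-solution of the random instance with probability at most $1/4$. The same holds if each episode is replaced by a draw from $p(\cdot|s,a)$ at a pair of the learner's choice.*

Applying the theorem to the uniform mixture of the policies played gives a bound on the consumption regret of Brantley et al. (2020).

**Corollary 3.6.** *Assume the first three conditions of (1), and let $K\ge SAm/(cB^2)$. For every $B$-batch learner there is a feasible instance on which, with probability at least $3/4$,*
$$g\Big(\frac1K\sum_{k=1}^K\rho^{\pi_k}\Big)\ge\frac1{B^2}\sqrt{\frac{c\,SAm}{K}} .$$

## 4 Algorithm and guarantee for many batches

**Setting and objective.** Bisection on $f^\star$ reduces the problem to a feasibility task. We are given a tolerance $\theta\in(0,1)$ and a convex $F$ that is $(1/H)$-Lipschitz in $\ell_1$. We must return a policy with $F(\rho^\pi)\le\theta$, and may instead fail if $\min_\pi F(\rho^\pi)>0$.

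**Coarse model and designs.** Data collection is planned in a rough model with sub-stochastic transitions $\tilde p$ and occupancy measures $\tilde\rho^\pi$.

**Lemma 4.1.** *For $\eta\in(0,1)$, using $H-1$ batches and $\tilde O(N^2SH^3/\eta)$ episodes, one can construct $\tilde p$ such that, with probability at least $1-\delta$, every Markov policy satisfies*
$$\tilde\rho^\pi\le\rho^\pi\qquad\text{and}\qquad\sum_x\big(\rho^\pi(x)-3\tilde\rho^\pi(x)\big)_+\le\eta .$$

Call $x$ *reachable* if $\tilde\rho^\pi(x)>0$ for some $\pi$. Given positive weights $\phi$, the *design* for $\phi$ is the occupancy measure $\mu$ of the coarse model that maximizes $\sum\phi(x)\ln\mu(x)$, where the sum is over reachable triples. Occupancy measures form a convex set, so first-order optimality gives
$$\sum_{x\text{ reachable}}\tilde\rho^\pi(x)\frac{\phi(x)}{\mu(x)}\le\sum_x\phi(x)\qquad\text{for all }\pi. \tag{2}$$

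**Probes and blocks.** A *probe* of step $h$ with design $\mu$ runs a policy realizing $\mu$ for one episode and records only the transition at step $h$. The recorded samples of each $x$ are cut into consecutive *blocks* $\beta=(x,k)$, for $k=0,1,\dots$. Block $\beta$ has a training half and a held-out half, each of size $n_\beta=2^k$. Their empirical distributions are $\hat p_\beta$ and $\hat p'_\beta$. A block is *complete* once all its samples have been recorded.

**Certificates.** The algorithm has a number of rounds $T$ and a sample size $M$, which is a multiple of $T$. Set
$$\iota=\ln(2NM/\delta),\qquad\lambda=C\iota^{3/2},\qquad R^2=(1+\lambda^2)SH .$$
Infeasibility is certified by an affine minorant $\langle r,\cdot\rangle+b$ of $F$, together with a function $V$ that satisfies the Bellman inequalities for the cost $r$. We relax these inequalities by one slack variable $\zeta_\beta$ per block. Write $y=(V,\zeta)$. Let $\Omega$ be the compact convex set of all $(y,r,b)$ with
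$$\|V\|_\infty\le1,\quad\|y\|_2\le R,\quad\|r\|_\infty\le\tfrac1H,\quad b\ge F(0)-2,\quad\langle r,\cdot\rangle+b\le F .$$
For $\beta=(x,k)$, define
$$\Gamma_\beta=r(x)+\hat p_\beta V-V(x)+\frac{\lambda+\zeta_\beta}{\sqrt{n_\beta}} .$$

**Our algorithm.** Let $\mu_0$ be the design for $\phi\equiv1$. In one batch, make $M$ probes of every step with $\mu_0$. Then, for $t=1,\dots,T$:

1. Let $Y_t$ be the set of $y$ for which some $(y,r,b)\in\Omega$ has $b+V(1,s_0)\ge\theta$ and $\Gamma_\beta\ge0$ for all complete blocks.
2. If $Y_t$ is empty, find weights $w_\beta\ge0$ on the complete blocks such that
$$\max_\Omega\Big\{b+V(1,s_0)+\sum_\beta w_\beta\Gamma_\beta\Big\}<\theta. \tag{3}$$
Return the policy $\pi(a|h,s)\propto\sum_kw_{((h,s,a),k)}$, acting arbitrarily where all these weights vanish.
3. Otherwise, let $y_t=(V_t,\zeta_t)$ be the point of $Y_t$ with the least Euclidean norm.
4. For each complete block, let its *audit* $\omega_t(\beta)$ be the least number in $\{1,2,4,\dots\}$ that is at least $\max_{\tau\le t}\sqrt{n_\beta}\,|(\hat p_\beta-\hat p'_\beta)V_\tau|$.
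5. Put $\phi_t(x)=(\omega_t(\beta)+2\lambda+\zeta_{t,\beta})^2$, where $\beta=\beta_t(x)$ is the largest complete block of $x$. Put $\phi_t(x)=1$ if there is none.
6. If $t<T$, make $M/T$ probes of every step in one batch, using the design $\mu_t$ for $\phi_t$.

If no round returns a policy, the algorithm fails. Ties are broken by a fixed rule. The algorithm uses at most $T$ batches and $2MH$ episodes.

**Final guarantee.** The next two propositions hold when the conclusions of Lemma 4.1 and of the three lemmas in Appendix C hold.

**Proposition 4.2.** *If $Y_t$ is empty, then weights satisfying (3) exist, and the returned policy has $F(\rho^\pi)<\theta$.*

**Proposition 4.3.** *If $\min_\pi F(\rho^\pi)\le0$ and the algorithm fails, then*
$$\theta\le3\eta+\tilde O\bigg(\sqrt{\frac{HN}M}\Big(1+\sqrt{\frac{SH}{T^3}}\Big)+\frac NM\bigg).$$

The cube has two sources. The designs control the error at a triple except in the last round before its block changes. There are only logarithmically many such rounds per triple, which gives a factor $1/T$. Also, the sets $Y_t$ are nested, so the certificate typically moves by only $R/\sqrt T$ in a round. This limits the error that can appear in those last rounds. The proofs are in Appendix B.

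**Theorem 4.4.** *Let $\epsilon,\delta\in(0,1)$ and $B\ge2H+2+2\lceil\log_2(4H/\epsilon)\rceil$. There is a $B$-batch learner that outputs an $\epsilon$-solution with probability at least $1-\delta$, using*
$$\tilde O\bigg(\frac{H^5SA}{\epsilon^2}\Big(1+\frac{SH}{B^3}\Big)+\frac{H^6S^3A^2}{\epsilon}\bigg)$$
*episodes.*

**Remark 4.5.** The same bound holds in the model of Brantley et al. (2020) with unknown stochastic rewards and consumptions. The errors are then $L\epsilon$ in the objective and $Ld\epsilon$ in the constraint, as in their normalization. The number of episodes depends on $d$ only through logarithms (Appendix B.5).

## 5 Conclusions

A convex constraint forces a tabular learner either to pay an extra power of $S$ in samples or to adapt polynomially many times. Unconstrained RL faces no such choice.

Three questions remain. The exponent of $B$ in the tradeoff is only known to lie between $3$ and $4$. Our upper bound concerns the final policy, so the corresponding upper bound for batched regret is open. Finally, the hard set $\mathcal C$ is the hull of exponentially many points, and it would be useful to know which simpler constraints can be learned in few batches. We have not optimized the dependence on $H$ or analyzed running time.

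## References

- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. EC, 2014.
- M. Azar, I. Osband and R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.
- A. Blum and M. Hardt. The Ladder: a reliable leaderboard for machine learning competitions. ICML, 2015.
- K. Brantley, M. Dudík, T. Lykouris, S. Miryoosefi, M. Simchowitz, A. Slivkins and W. Sun. Constrained episodic reinforcement learning in concave-convex and knapsack settings. NeurIPS, 2020.
- Z. Chen and Z. Zhang. Optimal multi-reward reinforcement learning. arXiv:2609.36486, 2026.
- P. Christiano, J. Kelner, A. Mądry, D. Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. STOC, 2011.
- C. Cortes and V. Vapnik. Support-vector networks. Machine Learning, 1995.
- C. Dann, T. Lattimore and E. Brunskill. Unifying PAC and regret. NeurIPS, 2017.
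- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- N. Haghtalab, O. Montasser and M. Qiao. Sample-adaptivity tradeoff in on-demand sampling. NeurIPS, 2025.
- C. Jin, A. Krishnamurthy, M. Simchowitz and T. Yu. Reward-free exploration for reinforcement learning. ICML, 2020.
- C. Lemaréchal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. Mathematical Programming, 1995.
- M. Q. Lin, A. Magd and S. Vaswani. Provably efficient concave utility reinforcement learning with linear function approximation. arXiv:2611.34678, 2026.
- C. Liu, Y. Li and L. Yang. Near-optimal sample complexity for online constrained MDPs. arXiv:2602.15076, 2026.
- S. Miryoosefi and C. Jin. A simple reward-free approach to constrained reinforcement learning. ICML, 2022.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.
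- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. SIAM Journal on Computing, 1993.
- L. Ozarow and A. Wyner. Wire-tap channel II. AT&T Bell Laboratories Technical Journal, 1984.
- D. Qiao, M. Yin, M. Min and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.
- A. Rosenberg and Y. Mansour. Online convex optimization in adversarial Markov decision processes. ICML, 2019.
- S. Vaswani, L. Yang and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.
- J. Wu, V. Braverman and L. Yang. Accommodating picky customers. NeurIPS, 2021.
- T. Yu, Y. Tian, J. Zhang and S. Sra. Provably efficient algorithms for multi-objective competitive RL. ICML, 2021.
- Z. Zhang, Y. Jiang, Y. Zhou and X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. NeurIPS, 2022.

## Structure of the supplementary material

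Appendix A proves the lower bound and Appendix B the upper bound. Appendix C contains the concentration results used in Appendix B.

## A Analysis: lower bound (Section 3)

### A.1 Codes and supports (Lemma 3.1)

Identify $\{\pm1\}^\ell$ with $\mathbb F_2^\ell$. A Hamming ball of radius $\alpha\ell$ has at most $2^{0.17\ell}$ points. A uniform $\lceil\ell/4\rceil\times\ell$ binary matrix annihilates a given nonzero vector with probability at most $2^{-\ell/4}$. Hence some such matrix has every set of at most $\alpha\ell$ columns linearly independent. Every coset of its row space has property 2.

Choose cosets greedily. At most $2^{\lceil\ell/4\rceil+0.17\ell}\le2^{\ell/2}$ words lie within distance $\alpha\ell$ of a given coset, and these words form a union of cosets. Since $n\le2^{\ell/2}$, we can choose $n$ cosets with property 1.

For property 3, split $[Q\ell]$ into $\ell$ groups of size $Q$. Let each $J_i$ contain an independent uniform element of each group. An intersection then has size $\mathrm{Bin}(\ell,1/Q)$. This exceeds $2\ell/Q=\kappa\ell$ with probability at most $e^{-\ell/(3Q)}<n^{-2}$, and a union bound finishes the proof. ∎

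### A.2 Solutions reveal the true arms (Lemma 3.2)

Let an $\epsilon$-solution choose arm $(j,i)$ with probability $w_{j,i}$, and let $\nu$ be its outcome distribution. There is $\nu'\in\mathcal C$ with $\|\nu-\nu'\|_1\le\epsilon$. Write
$$\nu'=\mathbb E\Big[\frac1D\sum_jq_{j,I_j,U_j}\Big]$$
for random indices and words with $I_1=1$ and $U_j\in\mathcal W_{I_{j+1}}$. Let $\epsilon_j$ be $D$ times the $\ell_1$ norm of $\nu-\nu'$ on the outcome states of level $j$, so that $\sum_j\epsilon_j\le D\epsilon$. Define
$$a_j=Dw_{j,i_j^\star},\qquad b_j=D\sum_{i\ne i_j^\star}w_{j,i},$$
$$\psi_j=\Pr(I_j\ne i_j^\star),\qquad\gamma_j=\Pr(I_j=i_j^\star,\ I_{j+1}\ne i_{j+1}^\star).$$
Then $\psi_1=0$ and $\psi_{j+1}\le\psi_j+\gamma_j$.

Compare the masses of $\nu$ and $\nu'$ on level $j$, and then their masses on its states with $t\notin J_{i_j^\star}$. This gives
$$a_j+b_j\ge1-\epsilon_j,\qquad(1-\kappa)b_j\le\psi_j+\epsilon_j. \tag{4}$$

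Let $u^\star$ be the word of the true arm of level $j$. Consider the function equal to $\pm u_t^\star$ at $(j,t,\pm)$ for $t\in J_{i_j^\star}$, and zero elsewhere. By Lemma 3.1, its mean under $q_{j,i,u}$ is:

- at most $\Delta$ if $i=i_j^\star$, with equality for $u=u^\star$;
- at most $(1-2\alpha)\Delta$ if $i=i_j^\star$ and $u\in\mathcal W_{i'}$ with $i'\ne i^\star_{j+1}$;
- at most $\kappa\Delta$ in absolute value if $i\ne i_j^\star$.

Comparing its means under $\nu$ and $\nu'$ gives
$$a_j-\kappa b_j\le1-(1-\kappa)\psi_j-2\alpha\gamma_j+\epsilon_j/\Delta .$$
Now use (4), the bound $\Delta\le1$, and $\frac{1+\kappa}{1-\kappa}\le1+3\kappa\le2$:
$$2\alpha\gamma_j\le(1+\kappa)b_j-(1-\kappa)\psi_j+\epsilon_j+\epsilon_j/\Delta\le4\kappa\psi_j+4\epsilon_j/\Delta .$$
Hence $\psi_{j+1}\le(1+2/D)\psi_j+80\epsilon_j/\Delta$. It follows that $\psi_j\le80e^2D\epsilon/\Delta\le0.1$ for all $j$. Since $\epsilon_j\le0.01$, the inequalities (4) give $b_j\le0.2$ and $a_j\ge0.7$. ∎

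### A.3 Simulation by queries (Lemma 3.3)

Put $k_0=\lfloor(\alpha/(4\Delta))^2\rfloor$ and $n_0=\lfloor\alpha\ell k_0/2\rfloor$. A pull of an arm with word $u$ shows a uniform coordinate $t$ and a sign with mean $\Delta u_t$. For each arm, generate in advance its sequence of coordinates. For each coordinate, also generate the signs shown at its successive occurrences.

The two possible laws of the first $k_0$ signs have Bhattacharyya coefficient $(1-\Delta^2)^{k_0/2}$. Their total variation distance $\tau$ therefore satisfies
$$\tau\le\sqrt{1-(1-\Delta^2)^{k_0}}\le\Delta\sqrt{k_0}\le\alpha/4 .$$
So we may generate these signs by tossing a coin with heads probability $\tau$, and using a law that does not depend on $u_t$ when it lands tails.

Call a coordinate *exposed* if its coin lands heads, or if it occurs more than $k_0$ times in the first $n_0$ pulls. At most $\alpha\ell/2$ coordinates of an arm are of the second kind. By Chernoff's bound, every arm has at most $\alpha\ell/2$ of the first kind, except with probability $SAe^{-\alpha\ell/12}\le1/8$.

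The coins and coordinate sequences are independent of the instance. Condition on values for which every arm has at most $\alpha\ell$ exposed coordinates. By property 2, the exposed bits are jointly uniform and independent of the permutations. The first $n_0$ pulls of an arm depend on its word only through those bits.

The query algorithm draws the exposed bits itself and uses them to answer these pulls. When a batch takes an arm beyond $n_0$ pulls, it queries the pointer and draws the rest of the word from its conditional law. This simulation is exact, because the words are independent given the pointers.

The tree is deterministic. Once the randomness of the learner and its policies is fixed, the numbers of pulls in a batch are determined before the batch starts. Each batch thus needs one round of queries, and at most $K/n_0$ arms are ever queried. The argument is the same with a simulator, since only the arms have unknown transitions. ∎

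### A.4 Pointer chasing (Lemma 3.4)

Assume that no arm is queried twice. Whenever a round would bring the number of queried arms of a level above $n/2$, add the rest of that level to the round. The total number of queries is then at most $2k$.

Condition on the history before a round. The permutations are independent, and uniform subject to the answers so far. Call the first unqueried true arm the *frontier*; it is determined by the history.

We claim that any other unqueried arm is true with probability at most $2/n$. Follow known pointers backward from it, until reaching an arm $(j,i)$ with no known predecessor. The original arm is true exactly when $(j,i)$ is.

- If $j=1$, then $i\ne1$, since otherwise the original arm would be the frontier. So the arm is not true.
- If $j>1$, then level $j-1$ is not fully queried. At least $n/2$ arms of level $j$ therefore have no known predecessor. Condition also on $\sigma_1,\dots,\sigma_{j-2}$, which determine $i_{j-1}^\star$. If that true arm has been queried, its pointer is not $i$. Otherwise its pointer is uniform over the arms with no known predecessor.

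This proves the claim. In expectation, at most $4k/n$ queries hit a true arm that is not the frontier of their round. Querying all true arms takes at least $D-(B+1)=D/2$ such hits. Markov's inequality finishes the proof. ∎

### A.5 Final guarantee (Theorem 3.5)

Simulate the learner by Lemma 3.3. Add one round that queries the most likely arm of each level under the output policy. If the learner succeeds and the coupling holds, Lemma 3.2 shows that all true arms have been queried. By Lemma 3.4, the learner succeeds with probability at most
$$\frac18+\frac{8(K/n_0+D)}{nD}.$$
This is at most $1/4$ when $n\ge128$ and $K\le n_0nD/128$. Finally, $nD=\Omega(SA)$ and $n_0=\Omega(\ell/\Delta^2)=\Omega(m/(B^4\epsilon^2))$. ∎

## B Analysis: upper bound (Section 4)

For $\beta=(x,k)$, define the normalized errors
$$Z_\beta(V)=\sqrt{n_\beta}\,(\hat p_\beta-p_x)V,\qquad Z'_\beta(V)=\sqrt{n_\beta}\,(\hat p'_\beta-p_x)V.$$
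Let $W_t(x)=M\mu_0(x)+\frac MT\sum_{1\le\tau<t}\mu_\tau(x)$. Appendix C shows that, with probability at least $1-3\delta$, the following hold.

- **(E1)** $\sum_\beta(|Z_\beta(U)|-\lambda)_+^2\le\lambda^2\|U\|_2^2$ for all $U\in[-2,2]^{SH}$. In particular, $|Z_\beta(U)|\le\lambda+\lambda\|U\|_2$.
- **(E2)** $|Z'_\beta(V_t)|\le\lambda$ for all $\beta$ and $t$. Also $|Z_\beta(V_t)|\le\lambda$ if $\beta$ is incomplete at the start of round $t$.
- **(E3)** At the start of round $t$, each $x$ has at least $W_t(x)/2-\lambda$ samples.

### B.1 Coarse model (Lemma 4.1)

For $h=1,\dots,H-1$, use one batch as follows. For each triple $x$ of step $h$, let $\pi_x$ maximize $\tilde\rho^\pi(x)$; this involves only the earlier steps of $\tilde p$. Run $\pi_x$ for $K_0$ episodes, and estimate $p(\cdot|x)$ from these episodes alone.

Let $\iota_0=\ln(4NS/\delta)$. Call $(x,s')$ *known* if it is seen at least $CH^2\iota_0$ times in these episodes. Chernoff bounds and a union bound show that, with probability at least $1-\delta$:

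- each known pair has empirical probability within a factor $e^{\pm1/(2H)}$ of $p(s'|x)$;
- each other pair has $\rho^{\pi_x}(x)p(s'|x)=O(H^2\iota_0/K_0)$.

Let $\tilde p$ be $e^{-1/(2H)}$ times the empirical probability on known pairs, and zero elsewhere. Then $\tilde p\le p$, so $\tilde\rho^\pi\le\rho^\pi$.

Let $\rho_\circ^\pi(x)$ be the probability of reaching $x$ through known pairs only. Since $\tilde p\ge e^{-1/H}p$ on those pairs,
$$\rho_\circ^\pi(x)\le3\tilde\rho^\pi(x)\le3\rho^{\pi_x}(x),$$
where the second inequality is for steps $h<H$. Sum over the first unknown pair on a trajectory. The probability that $\pi$ ever uses such a pair is $O(NSH^2\iota_0/K_0)$. Thus $\|\rho^\pi-\rho_\circ^\pi\|_1=O(NSH^3\iota_0/K_0)$, which is at most $\eta$ for a suitable $K_0=O(NSH^3\iota_0/\eta)$. ∎

### B.2 Validity of the returned policy (Proposition 4.2)

Let $\mathcal L$ be the expression maximized in (3). If $Y_t$ is empty, compactness gives $\max_\Omega\inf_{w\ge0}\mathcal L<\theta$. The function $\mathcal L$ is affine in each of its two arguments, and $\Omega$ is compact and convex. The minimax theorem therefore provides $w$ satisfying (3).

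Let $\pi$ be the returned policy, and let $\langle r,\cdot\rangle+b$ be a tangent to $F$ at $\rho^\pi$. Then $\|r\|_\infty\le1/H$ and $b\ge F(0)-2$. Let $V$ be the true value function of $\pi$ for the cost $r$, so that $\|V\|_\infty\le1$. Put $\zeta_\beta=(|Z_\beta(V)|-\lambda)_+$. By (E1), this point lies in $\Omega$. Moreover,
$$\Gamma_\beta\ge r(x)+p_xV-V(x).$$
At each $(h,s)$, the right side has mean zero under $\pi(\cdot|h,s)$. The definition of $\pi$ then gives $\sum_\beta w_\beta\Gamma_\beta\ge0$. By (3), $F(\rho^\pi)=b+V(1,s_0)<\theta$. ∎

### B.3 Movement and total weight

Suppose that $y_1,\dots,y_T$ exist, and put $y_0=0$. By minimality, $\zeta_t$ is nonnegative and vanishes on incomplete blocks. The sets $Y_t$ are convex and decreasing, so $\langle y_\tau,y_t-y_\tau\rangle\ge0$ for $\tau\le t$. Hence
$$\|y_t-y_\tau\|_2^2\le\|y_t\|_2^2-\|y_\tau\|_2^2\qquad(0\le\tau\le t). \tag{5}$$

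**Lemma B.1.** *There is $\Phi=\tilde O(N)$ such that $\sum_x\phi_t(x)\le\Phi$ for every $t$.*

*Proof.* We use Rademacher–Menshov chaining. Let $G=\lceil\log_2R^2\rceil$. For $0\le j\le G$, partition $[0,R^2]$ dyadically into $2^j$ intervals. Given a round $\tau$, let $\tau_j\ge0$ be the first index for which $\|y_{\tau_j}\|_2^2$ and $\|y_\tau\|_2^2$ lie in the same interval. Then $\tau_0=0$, and
$$V_\tau=\sum_{j=1}^G(V_{\tau_j}-V_{\tau_{j-1}})+(V_\tau-V_{\tau_G}).$$
As $\tau$ varies, the $j$th difference ranges over a set $\mathcal U_j$ of at most $2^j$ vectors. By (5), each has squared norm at most $2^{1-j}R^2$, and the final term has norm at most $1$. Thus (E1) gives
$$\max_\tau|Z_\beta(V_\tau)|\le(G+2)\lambda+\sum_{j=1}^G\Big(\sum_{U\in\mathcal U_j}(|Z_\beta(U)|-\lambda)_+^2\Big)^{1/2}.$$
Take the Euclidean norm over the at most $N$ blocks $\beta_t(x)$. By the triangle inequality and (E1), the result is at most $(G+2)\lambda\sqrt N+\sqrt2\,G\lambda R=\tilde O(\sqrt N)$.

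By (E2), $\omega_t(\beta)\le1+2\lambda+2\max_\tau|Z_\beta(V_\tau)|$. Also $\|\zeta_t\|_2^2\le R^2=\tilde O(N)$. The lemma follows from the definition of $\phi_t$. ∎

### B.4 Bounding the Bellman error (Proposition 4.3)

Fix a Markov policy whose true and coarse occupancy measures $\rho$ and $\tilde\rho$ satisfy $F(\rho)\le0$. Let $(r_t,b_t)$ witness $y_t\in Y_t$, and define
$$\mathrm{Bell}_t(x)=V_t(x)-r_t(x)-p_xV_t\le3.$$
Telescoping $V_t$ along a trajectory gives
$$\theta\le b_t+V_t(1,s_0)=b_t+\langle r_t,\rho\rangle+\langle\rho,\mathrm{Bell}_t\rangle\le\langle\rho,\mathrm{Bell}_t\rangle. \tag{6}$$

**Covered triples.** Call $x$ *covered* if $M\mu_0(x)\ge8\lambda$. By (2), the other triples have total $\tilde\rho$-mass at most $8\lambda N/M$.

For covered $x$, (E3) gives at least $W_t(x)/4\ge2$ samples. The size $n_t(x)=n_{\beta_t(x)}$ is at least one eighth of the number of samples, so
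$$n_t(x)\ge W_t(x)/32. \tag{7}$$
Put $z_t(\beta)=|Z_\beta(V_t)|+\lambda+\zeta_{t,\beta}$. The constraint $\Gamma_\beta\ge0$, the audit and (E2) imply
$$\sqrt{n_t(x)}\,\mathrm{Bell}_t(x)\le z_t(\beta_t(x))\le\sqrt{\phi_t(x)}. \tag{8}$$
From now on, sums over $x$ run over covered triples. By (6), (8) and Lemma 4.1, every round satisfies
$$\theta\le3\eta+\frac{72\lambda N}M+3\sum_x\tilde\rho(x)\frac{z_t(\beta_t(x))}{\sqrt{n_t(x)}}. \tag{9}$$

**Interior rounds.** For each $x$, split the rounds into *spells*, the maximal intervals on which $\beta_t(x)$ is constant. There are at most $I=1+\log_2M$ spells. Let $\mathcal T(x)$ be the set of rounds that are not last in their spell.

Applying (7) in the last round of each spell gives
$$\sum_{t\in\mathcal T(x)}\frac{\mu_t(x)}{n_t(x)}\le\frac{32IT}M.$$
By Cauchy–Schwarz, (2) and Lemma B.1,
$$
\begin{aligned}
\sum_x\tilde\rho(x)\sum_{t\in\mathcal T(x)}\sqrt{\frac{\phi_t(x)}{n_t(x)}}
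&\le\Big(\sum_{t<T}\sum_x\tilde\rho(x)\frac{\phi_t(x)}{\mu_t(x)}\Big)^{1/2}\Big(\frac{32IHT}{M}\Big)^{1/2}\\
&\le T\sqrt{\frac{32IH\Phi}M}.
\end{aligned}\tag{10}
$$

**Last rounds.** Call round $t$ *quiet* if $\|y_t-y_{t-1}\|_2^2\le2R^2/T$. By (5), at least $T/2$ rounds are quiet. In a quiet round, (E1) gives, for every block,
$$z_t(\beta)\le z_{t-1}(\beta)+\lambda+(\lambda+1)\|y_t-y_{t-1}\|_2\le z_{t-1}(\beta)+\lambda+3\lambda R/\sqrt T .$$
Suppose that a quiet round $t$ ends a spell of $x$ with block $\beta$.

- If the spell has more than one round, then $t-1\in\mathcal T(x)$. By (8), $z_{t-1}(\beta)\le\sqrt{\phi_{t-1}(x)}$.
- Otherwise, either $t=1$ or $\beta$ was incomplete in round $t-1$. Then $z_{t-1}(\beta)\le2\lambda$, by $y_0=0$ or by (E2).

Since $n_t(x)\ge M\mu_0(x)/32$, it follows that
$$\sum_{t\text{ quiet}}\frac{z_t(\beta_t(x))}{\sqrt{n_t(x)}}\le2\sum_{t\in\mathcal T(x)}\sqrt{\frac{\phi_t(x)}{n_t(x)}}+3\lambda I\Big(1+\frac R{\sqrt T}\Big)\sqrt{\frac{32}{M\mu_0(x)}}. \tag{11}$$
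Cauchy–Schwarz and (2) also give
$$\sum_x\frac{\tilde\rho(x)}{\sqrt{\mu_0(x)}}\le\sqrt{HN}. \tag{12}$$

Average (9) over the quiet rounds and substitute (10)–(12):
$$\theta\le3\eta+\frac{72\lambda N}M+12\sqrt{\frac{32IH\Phi}M}+\frac{18\lambda I}T\Big(1+\frac R{\sqrt T}\Big)\sqrt{\frac{32HN}M}.$$
The proposition follows from $\Phi=\tilde O(N)$ and $R=\tilde O(\sqrt{SH})$. ∎

### B.5 Final guarantee (Theorem 4.4 and Remark 4.5)

Put $\theta=\epsilon/(2H)$, $\eta=\theta/6$ and $P=1+\lceil\log_2(4H/\epsilon)\rceil$. Let $T=\min\{\lfloor(B-H)/P\rfloor,SH\}$. Use failure probability $\delta/(3P+1)$ in each lemma, and build the coarse model once. Choose
$$M=\tilde O\Big(\frac{HN}{\theta^2}\Big(1+\frac{SH}{T^3}\Big)\Big)$$
large enough that the inequality in Proposition 4.3 is false.

For a number $v$, run the algorithm with fresh samples on $F_v=\max\{v-f,g\}/H$. By Proposition 4.3, it returns a policy whenever $v\le f^\star$. By Proposition 4.2, any returned policy has $f(\rho^\pi)\ge v-\epsilon/2$ and $g(\rho^\pi)\le\epsilon/2$.

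We know that $f^\star\in[f(0)-H,f(0)+H]$. Run the algorithm at the left endpoint, and then bisect $P-1$ times. Move the left endpoint when a policy is returned, and the right endpoint otherwise. The right endpoint remains at least $f^\star$, and the final interval has length at most $\epsilon/2$. The policy from the final left endpoint is therefore an $\epsilon$-solution.

The procedure uses at most $H-1+PT\le B-1$ batches and $2PMH+\tilde O(N^2SH^3/\eta)$ episodes. Since $T\ge\min\{B/(4P),SH\}$, this is the stated bound. ∎

For Remark 4.5, use the spare batch immediately after building the coarse model. Make $M$ probes of each step with $\mu_0$, and record rewards and consumptions. Let $\hat c_i(x)$ be the empirical mean consumption of resource $i$, or zero if $x$ has no samples. Hoeffding's inequality, (E3), (12) and Lemma 4.1 give, for all $\pi$ and $i$ simultaneously,
$$\sum_x\rho^\pi(x)\,|\hat c_i(x)-c_i(x)|\le\eta+\tilde O\big(\sqrt{HN/M}+N/M\big).$$
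The same holds for rewards. After increasing $M$ by logarithmic factors, these errors are at most $\epsilon/4$. The estimated objective and constraint are then uniformly accurate to $L\epsilon/4$ and $Ld\epsilon/4$.

Relax the estimated constraint by $Ld\epsilon/4$, which keeps the optimal policy feasible. Divide the two functions by $L$ and $Ld$, and apply the theorem with accuracy $\epsilon/2$. This proves the remark, with the requirement on $B$ evaluated at $\epsilon/2$.

## C Concentration tools

Condition on everything before a call to the algorithm. Give each $x$ an independent infinite sequence of draws from $p(\cdot|x)$. A probe selects its triple using separate randomness, and reads the next entry of that triple's sequence. This has the correct law because a probe records only one transition.

All blocks with $n_\beta\le M$ are thus defined in advance and are independent. No larger block is ever completed. Let $N_{\rm b}\le N(1+\log_2M)$ be their number. For fixed $V$ with $\|V\|_\infty\le1$, Hoeffding's inequality gives
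$$\Pr(|Z_\beta(V)|\ge z)\le2e^{-z^2/2}, \tag{13}$$
and the same bound holds for $Z'_\beta$.

**Lemma C.1.** *(E1) holds with probability at least $1-\delta$.*

*Proof.* Let $z_0=\sqrt{2\ln(2N_{\rm b})}$. For $u\in\{-1,0,1\}^{SH}$, put $E_\beta(u)=(|Z_\beta(u)|-z_0)_+$. By (13), $\Pr(E_\beta(u)\ge z)\le e^{-z^2/2}/N_{\rm b}$ for $z>0$. Integrating gives $\mathbb E\,e^{E_\beta(u)^2/4}\le1+1/N_{\rm b}$. By independence,
$$\mathbb E\exp\Big(\frac14\sum_\beta E_\beta(u)^2\Big)\le e .$$
At most $(2SH)^k$ vectors $u$ have exactly $k$ nonzero entries. Markov's inequality and a union bound show that, with probability at least $1-\delta$, all $u$ satisfy $\sum_\beta E_\beta(u)^2=O(\iota)\|u\|_2^2$.

Now let $U\in[-2,2]^{SH}$, and put $G=\lceil\log_2M\rceil$. Expanding the absolute values of its entries in binary gives
$$U=\sum_{i=-1}^{G}2^{-i}u_i+U',$$
where $u_i\in\{-1,0,1\}^{SH}$, $2^{-i}\|u_i\|_2\le\|U\|_2$ and $\|U'\|_\infty\le1/M$. Hence
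$$|Z_\beta(U)|\le4z_0+2+\sum_i2^{-i}E_\beta(u_i).$$
The last sum has Euclidean norm over $\beta$ at most $O(\iota^{3/2})\|U\|_2$. This proves (E1) when the constant in $\lambda$ is large enough. ∎

**Lemma C.2.** *(E2) holds with probability at least $1-\delta$.*

*Proof.* Fix a block $\beta$. Its held-out half affects the run only through the audits $\omega_t(\beta)$. These form a nondecreasing sequence of powers of two in $[1,4\sqrt M]$. Extend the sequence monotonically to all $T$ rounds. There are at most $(T+1)^{O(\iota)}=e^{O(\iota^2)}$ such sequences.

For each fixed sequence, consider the run that uses it in place of the audits of $\beta$. The functions $V_t$ in that run are independent of the held-out half, so (13) applies to them. The actual run coincides with one of these runs. Since $\lambda^2=C^2\iota^3$, a union bound over sequences, rounds and blocks proves the first claim with probability at least $1-\delta/2$.

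For the second claim, consider the run in which $\beta$ and the later blocks of its triple are never declared complete. This run is independent of the samples in $\beta$. It agrees with the actual run until $\beta$ is completed. Apply (13) and a union bound again. ∎

**Lemma C.3.** *(E3) holds with probability at least $1-\delta$.*

*Proof.* We use the counting argument of Dann et al. (2017). Let $\xi_i$ indicate that the $i$th probe records $x$, and let $q_i$ be its conditional probability. The process $\exp(\sum_i(q_i/2-\xi_i))$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta/N$,
$$\sum_i\xi_i\ge\frac12\sum_iq_i-\ln(N/\delta)$$
at all times. True occupancy measures dominate coarse ones, so the $q_i$ before round $t$ sum to at least $W_t(x)$. A union bound over $x$ completes the proof. ∎
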